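# Two Heads Give the Square-Root Rate or Nothing: A Universal Law for Transduction with Rejection

Claude

*Autonomous unpublished manuscript*

## Abstract

Transduction and rejection together are known to defend VC classes against adversarial test inputs. We show that such a guarantee holds for every learnable problem. Consider any distribution-free robust classification problem, with any label set, hypothesis class and margin condition, and with a threat model that may be unknown and may change labels. If a learner using both techniques beats error $1/2$ at a single sample size, then a deterministic learner has error $O(\log n/\sqrt n)$ against white-box attacks. A noise rate $\eta$ adds $O(\sqrt\eta)$. The threshold $1/2$ and both square roots are optimal. Neither technique has this property alone: transduction can stall at a constant error below $1/2$, and rejection can converge with an arbitrarily small exponent. Finally, for binary classes in which perturbed inputs carry their true labels, we determine exactly when both techniques are needed.

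## 1 Introduction

Two relaxations of robust classification have drawn sustained attention. *Transduction* shows the learner the attacked test batch before it answers. *Rejection* lets it abstain, free of charge on inputs that were altered. Goldwasser et al. (2020) combined them to obtain error $\tilde O(\sqrt{d/n})$ for classes of VC dimension $d$ under arbitrary perturbations. Palumbo et al. (2024) obtained $\tilde O(d/n)$ under bounded, label-preserving perturbations. They argued from the known upper bounds that the combination is stronger than either part.

That comparison has since changed. VC classes are robustly learnable by induction with sample complexity linear in $d$ (Montasser, 2026; Hanneke and Shaeiri, 2026). With the transformation of Tramèr (2022), rejection alone therefore attains the linear dependence of Palumbo et al. for norm balls, and under a weaker margin condition. It remains to explain what the combination can do that its parts cannot, and whether this depends on having a VC class.

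In this paper we answer both questions. The combination obeys a law that holds for all problems at once: **either no learner beats error $1/2$ at any sample size, or the error is $\tilde O(n^{-1/2})$**. Thus the rate that Goldwasser et al. found for VC classes is, up to a logarithm, the slowest that any learnable problem can have. Removing either technique destroys the law.

**Table 1. Summary of guarantees.** Here $\epsilon$ is the attack budget and $\eta$ is the noise rate.

| Setting | Scope | Result |
|---|---|---|
| Both (Goldwasser et al.) | VC dimension $d$, true labels | $\tilde O(\sqrt\eta+\sqrt{d/n})$ |
| Both (Palumbo et al.) | VC dimension $d$, margin $2\epsilon/3$ ($2\epsilon$ to ensure an output) | $\tilde O(d/n)$ |
| **Both (Theorem 4.1)** | **every problem on which $1/2$ can be beaten** | $O(\sqrt\eta+\log n/\sqrt n)$ |
| Transduction only (Theorem 6.1) | some problem on which it beats $1/2$ | error stays at least $1/4$ |
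| Rejection only (Theorem 6.1) | for each $c>0$, some problem that it learns | error $\Omega(n^{-c})$ |

Ordinary boosting does not give the law. A booster evaluates its loss on training examples and reweights them. Here the learner may know neither which attacks are possible nor what labels they produce, so it cannot evaluate its loss. We instead use the weak learner to prove a structural fact: any two statistically plausible accounts of the same attacked batch almost never contradict each other on a clean point. A greedy rule then labels the batch.

We also characterize when both techniques are indispensable for a binary class under true labels. This happens exactly when the VC dimension is finite and a local version of the star number is infinite.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the main theorem, and Section 5 gives the defense and a matching attack. Section 6 compares the settings and Section 7 concludes. Full proofs are in Appendix A.

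## 2 Related Work

For known, label-preserving perturbations, Montasser et al. (2019) proved that VC classes are robustly learnable. The same authors later studied transduction (2021) and characterized inductive learnability (2022). In that model the robust loss of a training example is observable, so boosting in the sense of Schapire (1990) applies.

The loss is no longer observable when perturbed inputs carry their true labels (Diochnos et al., 2018; Gourdeau et al., 2021), or when the perturbation set is uncertain. Inductive learners that abstain in these settings were studied by Balcan et al. (2023) and Lechner et al. (2023). For unrestricted perturbations, error-free selective classification is governed by the star number (Hanneke and Yang, 2015; Hanneke, 2016).

Rejectron (Goldwasser et al., 2020) and the minimax learner of Kalai and Kanade (2021) combine transduction and rejection, using generalization bounds for the hypothesis class. Our greedy step adapts the round-counting argument of Rejectron. Sequential analogues appear in Goel et al. (2023) and Edelman and Goel (2026).

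The closest boosting result is due to Klivans et al. (2026). They efficiently turn a learner that rejects whole batches into one that rejects single points. Their result concerns Boolean classes under arbitrary distribution shift, where a reweighted test distribution is again a legal instance. With bounded perturbations this fails, since the training distribution must be reweighted to match the unseen originals. Our Lemma A.1 overcomes this obstacle. Its proof borrows the minimax argument for dense model theorems (Reingold et al., 2008) and the sampling argument for voting margins (Schapire et al., 1998).

## 3 Preliminaries

The input space $\mathcal X$ and label space $\mathcal Y$ are countable, which avoids questions of measurability. An *example* is a pair $e=(x,y)$.

A *world* $w$ consists of a set $A_w\subseteq\mathcal X\times\mathcal Y$ of *admissible* examples and, for each $e\in A_w$, a set $\mathcal U_w(e)\subseteq\mathcal X\times\mathcal Y$ containing $e$. The adversary may replace $e$ by any $(z,v)\in\mathcal U_w(e)$. The learner then sees $z$, and the correct label is $v$. A *problem* is a family of worlds. The learner knows the problem but not the world.

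For a class $\mathcal H$ and perturbation sets $\mathcal U(x)\ni x$, this covers the following models.

- **Preserved labels.** The worlds are the hypotheses $h\in\mathcal H$. An example $(x,y)$ is admissible if $h\equiv y$ on a margin set $\mathcal V(x)$, and $\mathcal U_h(x,y)=\mathcal U(x)\times\{y\}$. Palumbo et al. take $\mathcal V=\mathcal U^{2/3}$.
- **True labels.** Here $A_h$ is the graph of $h$, and $\mathcal U_h(x,h(x))=\{(z,h(z)):z\in\mathcal U(x)\}$. We call this problem $\mathcal P(\mathcal H,\mathcal U)$. The threat model of Goldwasser et al. is $\mathcal U(x)=\mathcal X$.
- **Unknown threat model.** In either model, the worlds are pairs $(h,\mathcal U)$ from a given family.

**Our setting: Transduction+Rejection.** A training sample $S$ and a test sample $\tilde S=(\tilde e_i)_{i\le n}$ each consist of $n$ independent draws from a distribution $\mathcal D$ on $A_w$. The adversary sees everything except the learner's coins and chooses $(z_i,v_i)\in\mathcal U_w(\tilde e_i)$. Position $i$ is *clean* if $(z_i,v_i)=\tilde e_i$. Given $S$ and $\mathbf z=(z_i)$, the learner outputs $a_i\in\mathcal Y\cup\{\perp\}$. Set

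$$
\mathrm{mis}=\frac{|\{i:a_i\notin\{v_i,\perp\}\}|}{n},\qquad
\mathrm{rej}=\frac{|\{i\text{ clean}:a_i=\perp\}|}{n},\qquad
\mathrm{err}=\mathrm{mis}+\mathrm{rej}.
$$

With preserved labels this is the error used by Palumbo et al. The *risk* of a learner is

$$
\sup_{w,\mathcal D}\ \mathbb E_{S,\tilde S}\ \sup_{\text{attacks}}\ \mathbb E_{\text{coins}}\ \mathrm{err}.
$$

We write $\mathrm{TR}_n$ for its infimum over learners.

**Transduction.** $\mathrm T_n$ is the infimum over learners that never output $\perp$.

**Rejection.** $\mathrm R_n$ is the infimum over learners that compute $f:\mathcal X\to\mathcal Y\cup\{\perp\}$ from $S$ alone and output $a_i=f(z_i)$. By linearity, their risk can be evaluated on a single test example.

**Noise.** At *noise rate* $\eta$ we assume only $\mathcal D(A_w)\ge1-\eta$. An inadmissible test example may be replaced by anything. Its position is not clean and counts as misclassified whatever the answer. The three minimax risks above always refer to $\eta=0$.

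## 4 Theoretical Analysis

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Suppose that, for some problem and some sample size $k$, a learner has risk at most $1/2-\gamma$, where $\gamma>0$. For $n\ge1$, $\eta\ge0$ and $\delta\in(0,1)$, put*

$$
\Phi=\frac{C}{\gamma^2}\left(\eta+\frac{k^3\ln^2(2n)+k^2\ln(1/\delta)}{n}\right).
$$

*For every $\alpha\in(0,1]$ there is a deterministic learner such that, for every world and every distribution with noise rate $\eta$, with probability at least $1-\delta$ over $S,\tilde S$, all attacks simultaneously satisfy*

$$
\mathrm{rej}\le\alpha\qquad\text{and}\qquad\mathrm{mis}\le\Phi/\alpha .
$$

*In particular, $\alpha=\min\{1,\sqrt\Phi\}$ gives $\mathrm{err}\le2\sqrt\Phi$.*

Taking $\eta=0$ and $\delta=1/n$ gives the law.

**Corollary 4.2.** *For every problem, either $\mathrm{TR}_n\ge1/2$ for all $n$, or $\mathrm{TR}_n=O(\log n/\sqrt n)$.*

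With two labels, a coin toss has error $1/2$ even on unlearnable problems, so the hypothesis cannot be weakened. Proposition 5.1 shows that the powers of $n$ and $\eta$ are optimal.

The theorem has three further consequences for a learnable problem. First, one can choose $k$ so that $\gamma=1/4$, and the coefficient of $\sqrt\eta$ is then an absolute constant. Second, if $k$ is the least such sample size, the sample complexity for risk $\beta\le1/4$ lies between $k$ and $\tilde O(k^3/\beta^2)$. Third, without noise, any fixed allowance of false rejections gives a misclassification rate of $O(\log^2n/n)$.

**Proof Sketch.** An *explanation* of the learner's input is a world, a plausible clean test sample and an attack that together produce it. Suppose there is a large set $I$ of positions that one explanation considers clean and a second labels differently.

Under the first explanation, the points in $I$ belong to a random half of a sample whose other half is $S$. Hence some reweighting $\mu$ of $S$ looks like them to the weak learner. Under the second explanation, the same holds for their hidden originals, which look like some reweighting $\pi$ of $S$. Both statements hold although $I$ is chosen after the data.

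Now run the weak learner in the second world. Half of its batch consists of clean draws from $\mu$, and half consists of attacked points from $I$. Train it on $\mu$ and $\pi$. Since $\pi$ imitates the originals, the learner keeps its advantage. It must therefore tell $\mu$ apart from the points in $I$, which contradicts the choice of $\mu$.

So explanations rarely conflict, and we can afford to trust several of them. The details are in Appendix A.1.

## 5 Defense by Transduction and Rejection

Let $\mathbb B$ be the weak learner. For $k$-tuples of examples $\mathbf s,\tilde{\mathbf s}$ we define two quantities in $[0,1]$.

- $G_w(\mathbf s,\tilde{\mathbf s})$ is the supremum, over attacks on $\tilde{\mathbf s}$ in world $w$, of the expected error of $\mathbb B$ trained on $\mathbf s$. It is defined when all entries are admissible.
- $P_j(\mathbf s,\tilde{\mathbf s})$ is the probability that $\mathbb B$, given $\mathbf s$ and the inputs of $\tilde{\mathbf s}$, answers position $j$ with the label of $\tilde s_j$. It does not depend on the world.

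By assumption, every distribution $\mathcal D$ on $A_w$ satisfies

$$
\mathbb E_{\mathbf s\sim\mathcal D^k,\ \tilde{\mathbf s}\sim\mathcal D^k}\,G_w(\mathbf s,\tilde{\mathbf s})\le\tfrac12-\gamma. \tag{1}
$$

Fix a triple $(w,S,\tilde S)$. A *risk test* is a function of one example obtained from $G_w$ by leaving one training argument free and fixing the other $2k-1$ arguments to admissible entries of $S$ or $\tilde S$. An *agreement test* is obtained from some $P_j$ by leaving $\tilde s_j$ free and fixing the other arguments to any entries of $S$ or $\tilde S$. There are at most $M=k(2n)^{2k-1}$ tests of each kind.

For a sufficiently large absolute constant $C_0$, let

$$
b=4\eta n+\ln(3/\delta),\qquad r=C_0\gamma^{-2}\big(\eta n+k^3\ln^2(2n)+k^2\ln(1/\delta)\big).
$$

In particular, $r\ge b$. Write $\mathbb E_If=|I|^{-1}\sum_{i\in I}f(\tilde e_i)$. The triple is *regular* if the following conditions hold.

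- **(R1)** At most $b$ of its $2n$ examples are inadmissible.
- **(R2)** For every set $I$ of at least $r$ admissible test positions, some distribution $\pi$ on the admissible entries of $S$ satisfies $|\mathbb E_\pi f-\mathbb E_If|\le\gamma/k$ for all risk tests $f$.
- **(R3)** For every such $I$ and every set $E$ of at most $b$ training positions, some distribution $\mu$ on the entries of $S$ outside $E$ satisfies $|\mathbb E_\mu f-\mathbb E_If|\le\gamma/2$ for all agreement tests $f$.

Given $(S,\mathbf z)$, the defense proceeds in two steps.

**Step (1).** Form the set of all *explanations*. These are the tuples $(w,\tilde S,\mathbf v)$ such that $(w,S,\tilde S)$ is regular and $(z_i,v_i)\in\mathcal U_w(\tilde e_i)$ at every admissible position.

**Step (2).** Start with every answer equal to $\perp$. While some explanation has more than $\alpha n$ clean positions that are still rejected, choose one by a fixed rule and give those positions its labels $v_i$.

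**Discussion on Computational Cost.** Step (2) has fewer than $1/\alpha$ rounds, but each round searches over explanations. The theorem concerns sample complexity only.

### 5.1 Adaptive Attacks

Let $\mathcal Y=\{\pm1\}$. A *local star* of size $m$ consists of a point $x$, points $z_1,\dots,z_m\in\mathcal U(x)$, and hypotheses $h_0,\dots,h_m\in\mathcal H$ that agree at $x$, such that for $j,l\in[m]$,

$$
h_l(z_j)\ne h_0(z_j)\iff l=j.
$$

The *local star number* $\mathfrak s$ is the supremum of the sizes of local stars. For example, singletons on an infinite domain with $\mathcal U(x)=\mathcal X$ have VC dimension $1$ and $\mathfrak s=\infty$.

A local star lets the adversary hide one harmful perturbation among many harmless ones. This adapts the square-root lower bounds of Goldwasser et al. to bounded perturbations and to our error.

**Proposition 5.1.** *If $\mathfrak s=\infty$, then for every $n$ the problem $\mathcal P(\mathcal H,\mathcal U)$ has $\mathrm T_n=1/2$, $\mathrm R_n\ge1/8$ and $\mathrm{TR}_n\ge1/(8\sqrt n)$. At noise rate $\eta\in(0,1]$, every learner has worst-case expected error at least $\sqrt\eta/4$.*

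## 6 Comparison of Settings

### 6.1 Removing One Technique

**Theorem 6.1.**

*(a) There is a binary problem with $1/4\le\mathrm T_n\le1/3+o(1)$.*

*(b) For every integer $t\ge4$ there is a binary problem, with known perturbation sets and labels given by a class of VC dimension $1$, such that $\mathrm R_n=\Omega(n^{-3/t})$ and $\mathrm R_n=O(n^{-1/(t+1)})$.*

In (b), Corollary 4.2 gives $\mathrm{TR}_n=O(\log n/\sqrt n)$. So even when rejection alone succeeds, transduction can reduce the sample complexity from an arbitrarily high power of $1/\beta$ to $\tilde O(1/\beta^2)$.

### 6.2 When Both Techniques Are Needed

**Theorem 6.2.** *Let $\mathcal H$ be a binary class of VC dimension $d$. The problem $\mathcal P(\mathcal H,\mathcal U)$ falls into one of three cases.*

*(a) If $d=\infty$, then $\mathrm{TR}_n=1/2$ for all $n$.*

*(b) If $d<\infty$ and $\mathfrak s<\infty$, then $\mathrm R_n=O\big(\sqrt{(\mathfrak s+1)(d+1)\ln(2n)/n}\big)$.*

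*(c) If $d<\infty$ and $\mathfrak s=\infty$, then neither technique alone can learn, while $\mathrm{TR}_n=\tilde\Theta(n^{-1/2})$.*

**Halfspaces.** The gap is quantitatively large even under a margin condition. Consider affine halfspaces in $\mathbb R^d$ with true labels, Euclidean budget $\epsilon$, and clean data of margin $\kappa<\epsilon$. Put $c=(\epsilon-\kappa)/(2\epsilon)$. Random sign vectors give $m=\lfloor e^{c^2d/4}\rfloor$ unit vectors $u_j$ with pairwise inner products at most $c$. Take

$$
x=0,\qquad z_j=\epsilon u_j,\qquad h_j(z)=\operatorname{sign}(\kappa+c\epsilon-\langle u_j,z\rangle),
$$

and let $h_0$ be positive on the ball of radius $\epsilon+\kappa$. This is a local star, and the noiseless distributions in Appendix A.2 all have margin $\kappa$. Hence $\mathrm R_n\ge1/8$ for $n\le m$. With both techniques, $\tilde O(d)$ examples suffice for any constant error. The exponential advantage suggested by the upper bounds of Palumbo et al. thus holds for the minimax risks once the budget exceeds the margin by a constant factor.

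## 7 Conclusion

Transduction and rejection together turn any advantage over error $1/2$ into the square-root rate, for every problem in our model. Neither does so alone. Under true labels, the local star number determines whether a VC class needs both. It remains open to find the optimal dependence on $k$ and to identify natural cases in which explanations can be searched efficiently.

## Appendix A. Proof Details

We repeatedly use Hoeffding's (1963) inequality for sampling without replacement. If $J$ is a uniformly random half of a finite set of even size and $B$ is a fixed subset, then

$$
\Pr\big[|B\cap J|\le|B|/4\big]\le e^{-|B|/8}. \tag{2}
$$

Attacks may be randomized, since the risk takes a supremum over attacks.

### A.1 Transduction+Rejection: Proof of Theorem 4.1

The first lemma says that a random half of a population can be reweighted to imitate every large subset.

**Lemma A.1.** *Let $\Omega\subseteq[2n]$, and let $\mathcal F$ be a nonempty family of at most $M$ functions $\Omega\to[0,1]$. For $\tau,\delta\in(0,1)$ and $b\ge0$, put*

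$$
L=\lceil3\ln(4n)\rceil,\qquad u=4b+8\big(L\ln(2M)+\ln(4n/\delta)\big).
$$

*Let $J$ be a uniformly random half of $[2n]$. With probability at least $1-\delta$, for every $I\subseteq\Omega$ with $|I|\ge16u/\tau^2$ and every $E$ with $|E|\le b$, there is a distribution $\pi$ on $(J\cap\Omega)\setminus E$ such that $|\mathbb E_\pi f-\mathbb E_If|\le\tau$ for all $f\in\mathcal F$. Here $\mathbb E_I$ is the average over $I$.*

*Proof.* Let $\mathcal G=\mathcal F\cup\{1-f:f\in\mathcal F\}$. For $j\ge1$, let $\mathcal B_j$ consist of the nonempty sets $\{i\in\Omega:F(i)>a\}$, where $a\in\mathbb R$ and $F$ is an average of $Lj^2$ members of $\mathcal G$, with repetition allowed. Then $|\mathcal B_j|\le2n(2M)^{Lj^2}$. By (2), except with probability

$$
\sum_{j\ge1}2n(2M)^{Lj^2}e^{-uj^2/8}\le2n\sum_{j\ge1}\Big(\frac{\delta}{4n}\Big)^{j^2}\le\delta,
$$

every $B\in\mathcal B_j$ with $|B|\ge uj^2$, for every $j$, has $|B\cap J|>u/4\ge b$.

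Assume this event and fix $I$ and $E$. The set $K=(J\cap\Omega)\setminus E$ meets every such $B$. It is nonempty, because $\Omega\in\mathcal B_1$ and $|\Omega|\ge u$.

Suppose no suitable $\pi$ exists. By the minimax theorem, some convex combination $F$ of members of $\mathcal G$ satisfies

$$
\mathbb E_IF>a+\tau,\qquad\text{where } a=\max_{i\in K}F(i). \tag{3}
$$

Let $N(s)=|\{i\in I:F(i)>a+s\}|$. We claim that $N(1/j)>\tau^2j^2|I|/16$ for some integer $j\ge1$. Otherwise, taking $j=\lceil1/s\rceil\le2/s$ gives $N(s)\le\tau^2|I|/(4s^2)$ for all $s\in(0,1]$. Then

$$
\mathbb E_IF-a\le\frac1{|I|}\int_0^1N(s)\,ds\le\int_0^\infty\min\Big\{1,\frac{\tau^2}{4s^2}\Big\}\,ds=\tau,
$$

which contradicts (3).

Fix this $j$, so that $N(1/j)>uj^2$. Let $\tilde F$ be the average of $Lj^2$ independent draws from the mixture defining $F$. By Hoeffding's inequality, $\|\tilde F-F\|_\infty>1/(2j)$ has probability at most $4ne^{-L/2}<1$. Fix an outcome with $\|\tilde F-F\|_\infty\le1/(2j)$. The set $\{i:\tilde F(i)>a+1/(2j)\}$ belongs to $\mathcal B_j$, has at least $N(1/j)$ elements, and misses $K$. This is a contradiction. ∎

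**Lemma A.2.** *If $\mathcal D(A_w)\ge1-\eta$, then $(w,S,\tilde S)$ is regular with probability at least $1-\delta$.*

*Proof.* The number $W$ of inadmissible examples satisfies $\mathbb Ee^W\le e^{2(e-1)\eta n}$. By Markov's inequality, (R1) fails with probability at most $\delta/3$.

Generate the data by drawing $2n$ independent examples and then splitting and ordering them uniformly at random. The set $\Omega$ of admissible indices and both families of tests are determined before the split. If $\Omega$ is empty, (R2) and (R3) are vacuous. Otherwise apply Lemma A.1 twice, each time with failure probability $\delta/3$. For (R2), use the risk tests, $\tau=\gamma/k$ and no deletions. For (R3), use the agreement tests, $\tau=\gamma/2$ and at most $b$ deletions. Since $L\ln(2M)=O(k\ln^2(2n))$, both size thresholds are at most $r$ when $C_0$ is large enough. ∎

**Lemma A.3.** *Let $\xi=(w,\tilde S,\mathbf v)$ and $\xi'=(w',\tilde S',\mathbf v')$ explain the same $(S,\mathbf z)$. Let $I$ be the set of positions that are clean in $\xi$, are admissible in $\xi'$, and have $v_i\ne v_i'$. Then $|I|<r$.*

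*Proof.* Suppose $|I|\ge r$. For $i$ uniform in $I$, let $\nu$ be the law of $\tilde e_i=(z_i,v_i)$, and let $\nu'$ be the law of $\tilde e_i'$.

By (R1) for $\xi'$, at most $b$ training positions are inadmissible in $w'$. Take these as $E$ in (R3) for $\xi$. This gives a distribution $\mu$ on entries of $S$ that lie in $A_{w'}$, with

$$
|\mathbb E_\mu f-\mathbb E_\nu f|\le\gamma/2\quad\text{for all agreement tests of }(w,S,\tilde S). \tag{4}
$$

By (R2) for $\xi'$, there is also a distribution $\pi$ on entries of $S$ that lie in $A_{w'}$, with

$$
|\mathbb E_\pi f-\mathbb E_{\nu'}f|\le\gamma/k\quad\text{for all risk tests of }(w',S,\tilde S'). \tag{5}
$$

Run $\mathbb B$ in world $w'$ with $k$ independent training examples from $(\mu+\pi)/2$. Fill each of its $k$ test slots independently by tossing a fair coin.

- On heads, draw $e\sim\mu$ and leave it unchanged.
- On tails, draw $i$ uniformly from $I$, take the example $\tilde e_i'$, and replace it by $(z_i,v_i')$.

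This attack is legal in $w'$. Let $\Lambda$ be the expected error of $\mathbb B$ in this experiment.

*Upper bound on $\Lambda$.* Before the attack, the test examples are independent draws from $\mathcal D'=(\mu+\nu')/2$, a distribution on $A_{w'}$. If the training examples also came from $\mathcal D'$, then (1) would bound $\mathbb EG_{w'}$ by $1/2-\gamma$.

Change the law of the training examples from $\mathcal D'$ to $(\mu+\pi)/2$, one at a time. Conditional on the other $2k-1$ arguments, $G_{w'}$ is a risk test of $(w',S,\tilde S')$. By (5), each change increases the expectation by at most $\gamma/(2k)$. Hence

$$
\Lambda\le\tfrac12-\tfrac\gamma2 .
$$

*Lower bound on $\Lambda$.* Define the *apparent example* of a slot to be $e$ on heads and $\tilde e_i=(z_i,v_i)$ on tails. In both cases its input is what $\mathbb B$ sees.

Fix a slot $j$. Condition on the training sample and on the apparent examples of the other slots. All of these are entries of $S$ or $\tilde S$, which is the reason for replacing $\nu'$ by $\pi$. With these arguments fixed, $P_j$ is therefore an agreement test $f$ of $(w,S,\tilde S)$.

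On heads the slot is clean, and its error probability is $1-f(e)$. On tails the answer $v_i$ is a misclassification, so the error probability is at least $f(\tilde e_i)$. By (4), the conditional error probability is at least

$$
\tfrac12(1-\mathbb E_\mu f)+\tfrac12\mathbb E_\nu f\ge\tfrac12-\tfrac\gamma4 .
$$

Averaging gives $\Lambda\ge1/2-\gamma/4$, which contradicts the upper bound. ∎

*Proof of Theorem 4.1.* Assume the true triple is regular. By Lemma A.2 this has probability at least $1-\delta$, and the event does not depend on the attack. For every attack, the truth is then an explanation $\xi^*$.

The stopping rule, applied to $\xi^*$, gives $\mathrm{rej}\le\alpha$. Each round labels more than $\alpha n$ new positions, so there are fewer than $1/\alpha$ rounds. By Lemma A.3 with $\xi'=\xi^*$, each round mislabels fewer than $r$ admissible positions. At most $b$ positions are inadmissible. Therefore

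$$
\mathrm{mis}\le\frac{r/\alpha+b}{n}\le\frac{2r}{\alpha n},
$$

and we take $C=2C_0$. ∎

### A.2 Adaptive Attacks: Proof of Proposition 5.1

Without rejection, concentrate $\mathcal D$ on $x$ and move every test input to $z_1$. The worlds $h_0$ and $h_1$ give the same observations and opposite labels. So $\mathrm T_n\ge1/2$, and a coin toss attains this.

For the other bounds, take a local star of size $m$ and a parameter $p\in[0,1]$. Let $\mathcal D_0$ draw a uniform index $J\in[m]$ and output $z_J$ with probability $p$ and $x$ otherwise, labeled by $h_0$. Let $\mathcal D_j$ do the same, but output $x$ in place of $z_j$. Then $\mathcal D_j$ is admissible for $h_j$. Training samples from $\mathcal D_0$ and $\mathcal D_j$ are within total variation distance $np/m$.

*Rejection only.* Take $m=n$ and $p=1/2$. Let $a$ be the probability that the classifier trained on $\mathcal D_0$ answers $h_0(z_J)$ at a uniformly random $z_J$. Its error in world $h_0$ without attack is at least $(1-a)/2$. In world $h_j$, move $x$ to $z_j$. The error, averaged over $j$, is at least $(a-1/2)/2$. One of the two bounds is at least $1/8$.

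*Both techniques.* Take $m=\lceil\sqrt n\rceil$ and $p=m/(4n)$. In every world, present each test example as $z_J$, where $J$ is the index used to generate it. The presented inputs are independent and uniform on the star, and are independent of $S$.

Let $a$ be the probability of the answer $h_0(z_J)$ in world $h_0$, averaged over positions. In that world each position is clean with probability $p$, independently of the observations. So the error is at least $p(1-a)$. In world $h_j$ the same answer is wrong whenever $J=j$. So the error, averaged over $j$, is at least $(a-1/4)/m$. Splitting at $a=1/2$ gives

$$
\mathrm{TR}_n\ge\min\Big\{\frac{m}{8n},\frac1{4m}\Big\}\ge\frac1{8\sqrt n}.
$$

*Noise.* Take $m=\lceil\eta^{-1/2}\rceil$ and $p=\sqrt\eta$, and use $\mathcal D_0$ in every world. Its inadmissible mass is at most $p/m\le\eta$. The same attack gives the bounds $p(1-a)$ and $a/m$. One of them is at least $\sqrt\eta/4$. ∎

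### A.3 Transduction Only: Proof of Theorem 6.1(a)

Let $\mathcal X=\{a,b,c,z\}$. There are two worlds, and in both the admissible examples are $(a,+)$ and $(b,+)$. In the first world, $a$ may be replaced by $(z,+)$ and $b$ by $(c,+)$. In the second, $a$ may be replaced by $(c,+)$ and $b$ by $(z,-)$.

If $\mathcal D$ is uniform and every example is replaced, the observations have the same law in both worlds. In expectation half of the inputs equal $z$, where the two worlds have opposite labels. Hence $\mathrm T_n\ge1/4$.

For the upper bound, answer $+$ at $a$, $b$ and $c$. If at most $2n/3$ inputs equal $z$, toss a coin at $z$. Otherwise answer $+$ at $z$ exactly when $a$ is the majority in $S$. The expected error is at most $1/3$ unless the frequencies of $a$ in $S$ and $\tilde S$ differ by at least $1/6$. That event has probability $o(1)$, uniformly in $\mathcal D$. ∎

### A.4 Rejection Only: Proof of Theorem 6.1(b)

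**Construction.** Take a random bipartite graph with $m$ vertices on each side and edge probability $q=m^{-3/t}$. The expected number of copies of $K_{t,t}$ is at most $m^{2t}q^{t^2}=m^{-t}$. With probability tending to one, all degrees lie in $[qm/2,2qm]$. After deleting edges, we obtain for every large $m$ a $K_{t,t}$-free graph $G_m$ with left degrees exactly $\Delta=\lceil qm/2\rceil$ and right degrees at most $4\Delta$.

Let $\mathcal X$ consist of the left vertices $p$ and the edges $(p,\ell)$ of the disjoint union of these graphs. A left vertex may be perturbed to any incident edge. Edges cannot be perturbed.

A world is a pair $(\ell^*,Q)$, where $\ell^*$ is a right vertex or the symbol $\varnothing$, and $Q$ is a set of left vertices. Edges at $\ell^*$ have label $-$, and all other inputs have label $+$. These labelings have VC dimension $1$. The admissible inputs are the vertices in $Q$ and the edges $(p,\ell)$ with $p\notin Q$ and $\ell\ne\ell^*$.

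**Upper bound.** Let $u=\max\{t,\lceil n^{t/(t+1)}\rceil\}$. Answer $+$ everywhere, except that an edge $(p,\ell)$ is rejected in either of two cases:

1. The vertex $p$ occurs in $S$.
2. At least $u$ distinct neighbors of $\ell$ occur in $S$, and no edge at $\ell$ does.

Take any $n+1$ admissible examples, and count those on which an error can be forced when the other $n$ are used for training.

A vertex is counted only if it occurs once, is adjacent to $\ell^*$, and at most $u$ distinct neighbors of $\ell^*$ occur in total. So at most $u$ vertices are counted.

An edge is counted only if it is the sole edge at its right endpoint $\ell$ among the examples, and at least $u$ distinct neighbors of $\ell$ occur. Since the graph has no $K_{t,t}$, there are at most $(t-1)\binom{n+1}{t}/\binom ut=O_t(n^{t/(t+1)})$ such $\ell$.

By exchangeability, $\mathrm R_n=O_t(n^{-1/(t+1)})$.

**Lower bound.** For large $n$, use $G_m$ with $m=8n$. Independently for each left vertex $p$, let $\varphi(p)=p$ with probability $1/2$, and otherwise let $\varphi(p)$ be a uniform incident edge. Let $\mathcal D_\varphi$ be the law of $(\varphi(p),+)$ for uniform $p$. It is admissible in the world $(\varnothing,\{p:\varphi(p)=p\})$.

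Obtain $\varphi^\ell$ by changing every value of the form $(p,\ell)$ to $p$. Then $\mathcal D_{\varphi^\ell}$ is admissible in the world $(\ell,\{p:\varphi^\ell(p)=p\})$.

Consider the law of the training sample, averaged over $\varphi$. Passing from $\varphi$ to $\varphi^\ell$ changes it by at most $n\cdot4\Delta/(2\Delta m)=1/4$ in total variation. In either case, conditioning on the value of $\varphi$ at one fixed vertex changes it by at most $n/m=1/8$.

Let $a$ be the probability that the classifier trained on $\mathcal D_\varphi$ answers $+$ at an independent uniform edge of $G_m$. Without attack, its average error on $\mathcal D_\varphi$ is at least $(7/8-a)/2$. On $\mathcal D_{\varphi^\ell}$, move each neighbor $p$ of $\ell$ to $(p,\ell)$. A given vertex is the test input with probability at least $1/(2m)$, namely when it is drawn and $\varphi(p)=p$. Summing over the $\Delta m$ edges and averaging over the $m$ choices of $\ell$ gives error at least $\frac{\Delta}{2m}(a-3/8)$. Splitting at $a=5/8$,

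$$
\mathrm R_n\ge\frac{\Delta}{8m}\ge\frac{(8n)^{-3/t}}{16}.\qquad∎
$$

### A.5 True Labels: Proof of Theorem 6.2

**Part (a).** Use no attack, the uniform distribution on a shattered set, and uniformly random labels. Rejections are errors, so the error is at least $1/2-o(1)$ as the set grows. A coin toss attains $1/2$.

**Part (c).** The lower bounds are Proposition 5.1. The upper bound is due to Goldwasser et al., and it also follows from Section 5. Redefine a triple to be regular if all its examples are admissible and every hypothesis consistent with $S$ errs on fewer than $r=\log_2((2n+1)^d/\delta)$ test examples. By Sauer's lemma and a random split, this holds with probability at least $1-\delta$. Lemma A.3 is then immediate, and Step (2) gives $\mathrm{TR}_n=O(\sqrt{d\ln(2n)/n})$.

**Part (b).** We extract a local star from any hard prior. Let $m=\lfloor(n+1)/2\rfloor$ and $N=2m$.

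*A leave-one-out game.* The adversary chooses $h\in\mathcal H$, points $x_1,\dots,x_N$, and perturbations $z_i\in\mathcal U(x_i)$. Let $T_{-i}$ be the sequence of examples $(x_j,h(x_j))$ with $j\ne i$. For a uniformly random $i$, the learner sees $o_i=(T_{-i},z_i)$ and pays the error of its answer. It uses a randomized rule that ignores the order of $T_{-i}$. By exchangeability, $\mathrm R_n$ is at most the value of this game.

The rules form a compact convex set in the product topology, and each payoff is continuous and affine in the rule. By the minimax theorem (Fan, 1953), it suffices to bound the best-response loss $\beta$ against any finitely supported prior. We may assume that the prior is invariant under permutations of $[N]$.

*Marking confusable attacks.* Define

$$
c(o,y)=\Pr[o_i=o,\ z_i=x_i,\ h(z_i)=y],\qquad p(o,y)=\Pr[o_i=o,\ h(z_i)=y].
$$

These do not depend on $i$ or on the order of the examples in $o$. Let $y(o)$ maximize $c(o,\cdot)$, with ties broken toward $+$. Rejecting at $o$ costs at most $2c(o,y(o))$, and answering $y(o)$ costs $p(o,-y(o))$. Hence $\beta\le2\rho$, where

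$$
\rho=\sum_o\min\{c(o,y(o)),\,p(o,-y(o))\}.
$$

Assume $\rho>0$. If $h(z_i)=-y(o_i)$, *mark* position $i$ with probability $\min\{1,c(o_i,y(o_i))/p(o_i,-y(o_i))\}$, using independent coins. Each position is marked with probability $\rho$, and the marked configuration is still exchangeable. By construction, every nonnegative function $\psi$ satisfies

$$
\mathbb E\big[\mathbf 1\{i\text{ marked}\}\,\psi(T_{-i},z_i,-h(z_i))\big]\le\mathbb E\,\psi(T_{-i},x_i,h(x_i)). \tag{6}
$$

*A second copy.* Let $S$ be the first $m$ labeled examples. Draw a second marked configuration, denoted by primes, independently from the conditional law given $S$. Put $\lambda=8(d\ln(N+1)+1)/m$.

Let $\mathcal B$ be a family of at most $(N+1)^d$ subsets of $[N]$, and let $J$ be a random half. By (2), the probability that some $B\in\mathcal B$ has $|B\setminus J|-3|B\cap J|>s\ge0$ is at most $|\mathcal B|e^{-s/8}$. Integrating over $s$,

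$$
\mathbb E\max_{B\in\mathcal B}\big(|B\setminus J|-3|B\cap J|\big)\le m\lambda. \tag{7}
$$

By exchangeability, either half of the positions can serve as $J$. By Sauer's lemma, (7) applies to the sets $\{i:g(x_i)\ne h(x_i)\}$ with $g\in\mathcal H$. Since $h'$ is consistent with $S$,

$$
\sum_{i>m}\Pr[h'(x_i)\ne h(x_i)]\le m\lambda .
$$

For $i>m$, the sample $S$ is part of $T_{-i}$. Taking $\psi(T_{-i},z,y)=\Pr[h'(z)\ne y\mid S]$ in (6) gives

$$
\sum_{i>m}\Pr[i\text{ marked},\ h'(z_i)=h(z_i)]\le m\lambda .
$$

Now apply (7) to the sets $\{i\text{ marked}:g(z_i)=h(z_i)\}$, with $J$ the second half. The corresponding sum over $i\le m$ is then at most $4m\lambda$. By symmetry among the first $m$ positions,

$$
\Pr[1\text{ marked},\ h'(z_1)=h(z_1)]\le4\lambda. \tag{8}
$$

*Finding the star.* Position $1$ is marked in both copies with probability $\mathbb E\big[\Pr[1\text{ marked}\mid S]^2\big]\ge\rho^2$. By (8), there is a value of $S$ such that, conditional on $S$ and on both marks, the event $h'(z_1)=h(z_1)$ has probability at most $4\lambda/\rho^2$. Under this conditioning, $(h,z_1)$ and $(h',z_1')$ are independent and identically distributed.

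On their finite support, join $(g,z)$ to $(g',z')$ if $g$ and $g'$ agree at $z$ or at $z'$. Two independent draws are equal or adjacent with probability at most $8\lambda/\rho^2$. By the theorem of Motzkin and Straus (1965), this probability is at least the reciprocal of the independence number. So there is an independent set $(g_0,\zeta_0),\dots,(g_l,\zeta_l)$ with $l+1\ge\rho^2/(8\lambda)$.

We have $g_i(\zeta_j)\ne g_j(\zeta_j)$ whenever $i\ne j$. All the $\zeta_j$ lie in $\mathcal U(x_1)$, and all the $g_j$ agree at $x_1$, because $S$ fixes that point and its label. Since labels are binary, $\zeta_1,\dots,\zeta_l$ and $g_0,\dots,g_l$ form a local star. Thus $l\le\mathfrak s$, and

$$
\beta\le2\rho\le2\sqrt{8(\mathfrak s+1)\lambda}.\qquad∎
$$

## Appendix B. Limitations

The defense is not claimed to be efficient, and it needs an upper bound on the noise rate. The error in Theorem 4.1 grows as $k^{3/2}$, and we do not know whether $k^{1/2}$ is attainable in general. The theorem requires training data that the adversary has not altered. It also requires the weak learner to work for every distribution on the admissible examples, since Lemma A.3 applies it to reweighted samples. The characterization in Theorem 6.2 covers binary true-label problems without a margin condition.

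## References

- Balcan, M.-F., Hanneke, S., Pukdee, R., and Sharma, D. (2023). Reliable learning in challenging environments. arXiv:2304.03370.
- Diochnos, D., Mahloujifar, S., and Mahmoody, M. (2018). Adversarial risk and robustness: General definitions and implications for the uniform distribution. *NeurIPS*.
- Edelman, E. and Goel, S. (2026). Reliable abstention under adversarial injections: Tight lower bounds and new upper bounds. arXiv:2602.20111.
- Fan, K. (1953). Minimax theorems. *PNAS* 39.
- Goel, S., Hanneke, S., Moran, S., and Shetty, A. (2023). Adversarial resilience in sequential prediction via abstention. arXiv:2306.13119.
- Goldwasser, S., Kalai, A. T., Kalai, Y. T., and Montasser, O. (2020). Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. *NeurIPS*.
- Gourdeau, P., Kanade, V., Kwiatkowska, M., and Worrell, J. (2021). On the hardness of robust classification. *JMLR* 22.
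- Hanneke, S. (2016). Refined error bounds for several learning algorithms. *JMLR* 17.
- Hanneke, S. and Shaeiri, A. (2026). Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.
- Hanneke, S. and Yang, L. (2015). Minimax analysis of active learning. *JMLR* 16.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- Kalai, A. T. and Kanade, V. (2021). Towards optimally abstaining from prediction with OOD test examples. arXiv:2105.14119.
- Klivans, A. R., Patel, S., Stavropoulos, K., and Vasilyan, A. (2026). Equivalence of coarse and fine-grained models for learning with distribution shift. arXiv:2605.07005.
- Lechner, T., Pathak, V., and Urner, R. (2023). Adversarially robust learning with uncertain perturbation sets. *NeurIPS*.
- Montasser, O. (2026). Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.
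- Montasser, O., Hanneke, S., and Srebro, N. (2019). VC classes are adversarially robustly learnable, but only improperly. *COLT*.
- Montasser, O., Hanneke, S., and Srebro, N. (2021). Transductive robust learning guarantees. arXiv:2110.10602.
- Montasser, O., Hanneke, S., and Srebro, N. (2022). Adversarially robust learning: A generic minimax optimal learner and characterization. arXiv:2209.07369.
- Motzkin, T. S. and Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics* 17.
- Palumbo, N., Guo, Y., Wu, X., Chen, J., Liang, Y., and Jha, S. (2024). Two heads are actually better than one: Towards better adversarial robustness via transduction and rejection. *ICML*. arXiv:2305.17528.
- Reingold, O., Trevisan, L., Tulsiani, M., and Vadhan, S. (2008). Dense subsets of pseudorandom sets. *FOCS*.
- Schapire, R. E. (1990). The strength of weak learnability. *Machine Learning* 5.
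- Schapire, R. E., Freund, Y., Bartlett, P., and Lee, W. S. (1998). Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics* 26.
- Tramèr, F. (2022). Detecting adversarial examples is (nearly) as hard as classifying them. *ICML*.
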